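\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\bos}[1]{\boldsymbol{#1}}
\newcommand{\da}{\downarrow}
\newcommand{\pr}{\mathcal{P}^\da_d}

\begin{document}

\title{A short proof of the majorization precursors to supermodularity and subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two majorization relations found by St\'evins, Jabbour, Deside and Cerf for probability vectors of finite dimension, namely $(\bos p\wedge\bos q)\oplus(\bos p\vee\bos q)\prec\bos p\oplus\bos q$ and $\bos p\oplus\bos q\prec(\bos p\wedge\bos q)\oplus(1,0,\dots,0)$. The first follows from one observation: the cumulative sums of $\bos p\oplus\bos q$, suitably shifted, form a concave sequence that lies above the Lorenz curves of $\bos p$ and $\bos q$, and hence above that of their join. No case analysis, $T$-transform or Jensen inequality is involved. For the second relation, we condense the original argument. We also point out that, in dimension at least four, the first relation can be an equality for incomparable vectors, so that the supermodularity of the Shannon and Tsallis entropies is not strict there.
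\end{abstract}

\begin{IEEEkeywords}
Majorization lattice, Lorenz curve, direct sum, entropy, supermodularity, subadditivity.
\end{IEEEkeywords}

\section{Introduction}

Majorization compares probability distributions according to how concentrated they are, and it lies behind many inequalities of information theory~\cite{MOA}. Its strength is that a single relation between two vectors yields an inequality for every sum of a concave function of their entries, the Shannon entropy being one example. Two distributions need not be comparable, but they always have a \textit{meet} $\wedge$ and a \textit{join} $\vee$~\cite{Bapat,CV}. Cicalese and Vaccaro proved that the Shannon entropy is supermodular and subadditive with respect to these operations~\cite{CV}, and Harremo\"es simplified and generalized their work~\cite{Harremoes}.\footnote{For Ref.~\cite{Harremoes} we rely on the accounts in Refs.~\cite{vEH,BV}.} Analogous results, in suitable ranges of the parameters, were obtained for the R\'enyi and Tsallis entropies by Yadav and Shkel~\cite{YS} and for the Sharma--Mittal entropies by Bruno and Vaccaro~\cite{BV}. Independently, St\'evins, Jabbour, Deside and Cerf~\cite{SJDC} traced such inequalities back to two relations between direct sums, which they named \textit{majorization precursors}.

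In this paper, we derive both precursors directly from the definition of majorization. The main gain concerns supermodularity. The proofs in Refs.~\cite{SJDC,YS} form the pointwise maximum of two Lorenz curves, examine what happens where the curves cross, and then pass from this maximum to the join. We replace these steps by a single use of the fact that a concave sequence lying above two Lorenz curves also lies above the curve of their join.

\medskip

\noindent
{\bf Outline and summary of contributions:} Section~\ref{sec:pre} fixes the notation and reproves the standard description of the meet and the join. Section~\ref{sec:precursors} contains the proofs of the two main theorems of Ref.~\cite{SJDC} (Theorems~\ref{th:super} and~\ref{th:sub}), for arbitrary probability vectors of any finite dimension, and compares them with earlier arguments. The statements are due to the authors of Ref.~\cite{SJDC}, and our contribution lies in the proofs. In Section~\ref{sec:entropies}, we recover known entropy inequalities and show that the strict supermodularity asserted in Ref.~\cite{SJDC} fails in dimension at least four. We conclude in Section~\ref{sec:conclusion}.

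\section{Preliminaries}\label{sec:pre}

For a vector $\bos x$ with non-negative entries, we write $\bos x^\da$ for its non-increasing rearrangement and $S^\da_k(\bos x)$ for the sum of its $k$ largest entries. By convention, $S^\da_0(\bos x)=0$, and $S^\da_k(\bos x)$ is the total of $\bos x$ when $k$ exceeds the dimension. The majorization relation $\bos x\prec\bos y$ means that the two vectors have the same total and that
\begin{equation}
    S^\da_k(\bos x)\leq S^\da_k(\bos y)\quad\text{for all } k.
\end{equation}
Two vectors are \textit{incomparable} if neither majorizes the other. We denote by $\mathcal P_d$ the set of probability vectors with $d$ entries, by $\pr$ the subset of non-increasing ones, and by $\bos e$ the vector $(1,0,\dots,0)\in\pr$.

Following Ref.~\cite{SJDC}, a function $F(\bos x)=\sum_i\varphi(x_i)$ with $\varphi:[0,1]\to\mathbb R$ concave is called \textit{sum-concave}. The next classical result is needed only for the corollaries.

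\begin{lem}[Schur, Hardy, Littlewood and P\'olya~\cite{MOA}]\label{lem:hlp}
    If $\bos x,\bos y\in[0,1]^n$ satisfy $\bos x\prec\bos y$, then $F(\bos x)\geq F(\bos y)$ for every sum-concave $F$.
\end{lem}

\begin{defi}[Meet and join]
    Let $\bos p,\bos q\in\mathcal P_d$. Their meet $\bos m=\bos p\wedge\bos q$ is the greatest element of $(\pr,\prec)$ that both of them majorize. Their join $\bos j=\bos p\vee\bos q$ is the least element of $(\pr,\prec)$ that majorizes both of them.
\end{defi}

\begin{defi}[Supermodularity and subadditivity]
    A function $F$ on $\pr$ is \textit{supermodular} if $F(\bos m)+F(\bos j)\geq F(\bos p)+F(\bos q)$ for all $\bos p,\bos q$, and \textit{strictly} so if equality never occurs for an incomparable pair. It is \textit{subadditive} if $F(\bos m)\leq F(\bos p)+F(\bos q)$ for all $\bos p,\bos q$.
\end{defi}

The \textit{Lorenz curve} of $\bos p\in\mathcal P_d$ is the sequence $S^\da_0(\bos p),\dots,S^\da_d(\bos p)$. A real sequence $c_0,\dots,c_d$ is \textit{concave} if its increments $c_k-c_{k-1}$ are non-increasing. Two elementary facts will be used.
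\begin{itemize}
    \item[(a)] The Lorenz curves are exactly the concave sequences with $c_0=0$ and $c_k\leq c_d=1$ for all $k$. Indeed, the increments of such a sequence are non-increasing, sum to $1$ and end with a non-negative term, so they form a vector of $\pr$.
    \item[(b)] The pointwise infimum $c$ of a family of concave sequences is concave whenever it is finite. Indeed, each member $g$ satisfies $2g_k\geq g_{k-1}+g_{k+1}\geq c_{k-1}+c_{k+1}$.
\end{itemize}
They give the familiar description of the lattice operations (see, e.g., Refs.~\cite{CV,vEH,YS}). We include the proof, which also shows that $\bos m$ and $\bos j$ exist.

\begin{lem}\label{lem:lattice}
    Let $\bos p,\bos q\in\mathcal P_d$.
    \begin{itemize}
        \item[(i)] For all $k$, $S^\da_k(\bos m)=\min\{S^\da_k(\bos p),S^\da_k(\bos q)\}$.
        \item[(ii)] Every concave sequence $g_0,\dots,g_d$ lying above the Lorenz curves of $\bos p$ and $\bos q$ lies above that of $\bos j$.
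    \end{itemize}
\end{lem}

\begin{proof}
    By (a) and (b), the minimum of the two curves is a Lorenz curve. It is the greatest one below both, which gives (i). For (ii), let $c$ be the pointwise infimum of all concave sequences above both curves. One of these is $(0,1,\dots,1)$, so $c_0=0$ and $c_k\leq c_d=1$. By (a) and (b), $c$ is a Lorenz curve. It is by construction the least one above both curves, so it is the curve of $\bos j$.
\end{proof}

\section{Short proofs of the majorization precursors on the lattice}\label{sec:precursors}

The direct sum $\bos x\oplus\bos y$ of $\bos x,\bos y\in\mathcal P_d$ lists the $2d$ entries of the two vectors in non-increasing order. Choosing $k$ of these entries amounts to choosing $a$ entries of $\bos x$ and $b$ entries of $\bos y$ with $a+b=k$. Hence, for $0\leq k\leq 2d$,
\begin{equation}\label{eq:split}
    S^\da_k(\bos x\oplus\bos y)=\max_{\substack{a+b=k\\ 0\leq a,b\leq d}}\left(S^\da_a(\bos x)+S^\da_b(\bos y)\right).
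\end{equation}
All direct sums below have total $2$, so only their cumulative sums have to be compared.

\begin{theo}[St\'evins \textit{et al.}~\cite{SJDC}]\label{th:super}
    All $\bos p,\bos q\in\mathcal P_d$ satisfy
    \begin{equation}
        (\bos p\wedge\bos q)\oplus(\bos p\vee\bos q)\prec\bos p\oplus\bos q.
    \end{equation}
\end{theo}

\begin{proof}
    Fix $a\in\{0,\dots,d\}$ and consider the sequence
    \begin{equation}
        g_b:=S^\da_{a+b}(\bos p\oplus\bos q)-S^\da_a(\bos m),\qquad 0\leq b\leq d.
    \end{equation}
    It is concave, since its increments are consecutive entries of $\bos p\oplus\bos q$. By Eq.~\eqref{eq:split} and $\bos m\prec\bos q$,
    \begin{equation}
        g_b\geq S^\da_b(\bos p)+S^\da_a(\bos q)-S^\da_a(\bos m)\geq S^\da_b(\bos p),
    \end{equation}
    and symmetrically $g_b\geq S^\da_b(\bos q)$. Lemma~\ref{lem:lattice}(ii) then gives $g_b\geq S^\da_b(\bos j)$, that is,
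    \begin{equation}
        S^\da_a(\bos m)+S^\da_b(\bos j)\leq S^\da_{a+b}(\bos p\oplus\bos q).
    \end{equation}
    Maximizing over $a+b=k$ yields $S^\da_k(\bos m\oplus\bos j)\leq S^\da_k(\bos p\oplus\bos q)$.
\end{proof}

For comparison, the proof in Ref.~\cite{SJDC} introduces the possibly unsorted vector $\bos\beta$ whose partial sums are the maxima of those of $\bos p^\da$ and $\bos q^\da$. It obtains $\bos m\oplus\bos\beta\prec\bos p\oplus\bos q$ by building a $T$-transform (a partial averaging of two entries) at each crossing of the Lorenz curves. It then takes $\bos j\prec\bos\beta$ from Ref.~\cite{CV} and checks that this relation survives the direct sum with $\bos m$. The argument of Ref.~\cite{YS} is written for power sums, but it applies to other convex functions and can thus be turned into a proof of Theorem~\ref{th:super} as well. It interpolates the curves, exchanges their slopes between crossings, and applies Jensen's inequality three times: to return to integer points for the minimum, to do the same for the maximum, and to average the blocks that turn $\bos\beta$ into $\bos j$. The proof above uses neither $\bos\beta$ nor the crossings, and never computes an entry of $\bos m$ or $\bos j$.

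The pattern of our argument is borrowed from other settings. If $K$ and $L$ are convex sets and $x\in K\cap L$, then the convex set $K+L-x$ contains both $K$ and $L$, whence the classical inclusion
\begin{equation}
    (K\cap L)+\operatorname{conv}(K\cup L)\subseteq K+L.
\end{equation}
The inclusion $(I\cap J)(I+J)\subseteq IJ$ for ideals of a commutative ring~\cite[Ch.~1]{AM} is of the same kind. It is known that the meet and the join correspond to the intersection and to the convex hull of the union of Lorenz diagrams~\cite{vEH}. The step taken here is to let the direct sum play the part of $K+L$, through Eq.~\eqref{eq:split}.

As in Ref.~\cite{SJDC}, supermodularity follows at once.

\begin{cor}\label{cor:super}
    If $F$ is sum-concave and $\bos p,\bos q\in\mathcal P_d$, then
    \begin{equation}
        F(\bos p\wedge\bos q)+F(\bos p\vee\bos q)\geq F(\bos p)+F(\bos q).
    \end{equation}
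\end{cor}

\begin{proof}
    Apply Lemma~\ref{lem:hlp} to Theorem~\ref{th:super}, and use the identity $F(\bos x\oplus\bos y)=F(\bos x)+F(\bos y)$.
\end{proof}

We turn to the precursor of subadditivity. Here the underlying estimate is essentially that of Ref.~\cite{SJDC}. Bounding by $\bos p$ and by $\bos q$ separately, and taking the minimum only at the end, reduces the five cases considered there to one alternative.

\begin{theo}[St\'evins \textit{et al.}~\cite{SJDC}]\label{th:sub}
    All $\bos p,\bos q\in\mathcal P_d$ satisfy
    \begin{equation}
        \bos p\oplus\bos q\prec(\bos p\wedge\bos q)\oplus\bos e.
    \end{equation}
\end{theo}

\begin{proof}
    Choose $k\geq1$ entries of $\bos p\oplus\bos q$. If all of them come from $\bos p$, their sum is at most $1$. Otherwise, at most $k-1$ come from $\bos p$, while those from $\bos q$ sum to at most $1$. Thus $S^\da_k(\bos p\oplus\bos q)\leq 1+S^\da_{k-1}(\bos p)$, and symmetrically $S^\da_k(\bos p\oplus\bos q)\leq 1+S^\da_{k-1}(\bos q)$. By Lemma~\ref{lem:lattice}(i),
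    \begin{equation}
        S^\da_k(\bos p\oplus\bos q)\leq 1+S^\da_{k-1}(\bos m)=S^\da_k(\bos m\oplus\bos e),
    \end{equation}
    as required.
\end{proof}

\begin{cor}\label{cor:sub}
    If $F$ is sum-concave and $\bos p,\bos q\in\mathcal P_d$, then
    \begin{equation}
        F(\bos p\wedge\bos q)\leq F(\bos p)+F(\bos q)-F(\bos e).
    \end{equation}
    In particular, $F$ is subadditive whenever $F(\bos e)\geq0$.
\end{cor}

\begin{proof}
    Apply Lemma~\ref{lem:hlp} to Theorem~\ref{th:sub} in the same way.
\end{proof}

\section{Consequences for Shannon, R\'enyi, and Tsallis entropies}\label{sec:entropies}

We briefly recall how entropy inequalities of Refs.~\cite{CV,YS,SJDC} follow from the precursors, and then discuss strictness. The Shannon entropy is $H(\bos p)=-\sum_ip_i\log p_i$, with $0\log0=0$. For $\alpha>0$, $\alpha\neq1$, put $N_\alpha(\bos p)=\sum_ip_i^\alpha$. The Tsallis and R\'enyi entropies are, respectively,
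\begin{equation}
    T_\alpha(\bos p)=\frac{N_\alpha(\bos p)-1}{1-\alpha},\qquad
    H_\alpha(\bos p)=\frac{\log N_\alpha(\bos p)}{1-\alpha}.
\end{equation}

\begin{cor}
    On $\pr$, the entropies $H$ and $T_\alpha$ (for $\alpha>0$, $\alpha\neq1$) are supermodular and subadditive, and $H_\alpha$ is supermodular for $\alpha>1$.
\end{cor}

\begin{proof}
    The functions $H$ and $T_\alpha$ are sum-concave, with $\varphi(x)=-x\log x$ and $\varphi(x)=(x^\alpha-x)/(1-\alpha)$, and both vanish at $\bos e$. Corollaries~\ref{cor:super} and~\ref{cor:sub} therefore apply.

    For $H_\alpha$, we repeat the computation of Ref.~\cite{YS}. Let $P,Q,M,J>0$ be the values of $N_\alpha$ at $\bos p,\bos q,\bos m,\bos j$. Since $-N_\alpha$ is sum-concave for $\alpha>1$, Lemma~\ref{lem:hlp} gives $M\leq\min\{P,Q\}$, and Corollary~\ref{cor:super} gives $J\leq P+Q-M$. Hence
    \begin{equation}
        MJ\leq PQ-(P-M)(Q-M)\leq PQ.
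    \end{equation}
    It remains to take logarithms and divide by $1-\alpha<0$.
\end{proof}

Ref.~\cite{SJDC} further asserts that $H$ and $T_\alpha$ are strictly supermodular, on the ground that $\bos m\oplus\bos j\neq\bos p\oplus\bos q$ for incomparable vectors. This assertion is not part of Theorem~\ref{th:super}, and it fails for $d\geq4$. Consider the pair
\begin{equation}
    \bos p=\tfrac1{10}(5,3,1,1),\qquad \bos q=\tfrac1{10}(4,4,2,0),
\end{equation}
which is used for another purpose in Ref.~\cite[Sec.~5.1]{BV}. The Lorenz curves are $\frac1{10}(0,5,8,9,10)$ and $\frac1{10}(0,4,8,10,10)$, so the vectors are incomparable. The maximum of the two curves is already concave, and we find
\begin{equation}
    \bos m=\tfrac1{10}(4,4,1,1),\qquad \bos j=\tfrac1{10}(5,3,2,0).
\end{equation}
Thus $\bos m\oplus\bos j=\bos p\oplus\bos q$, and Corollary~\ref{cor:super} is an equality for every sum-concave $F$. Appending zeros gives an example in each dimension $d\geq4$. The refined supermodularity bounds of Ref.~\cite{SJDC} are not contradicted, because their correction terms vanish on this pair.

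\section{Conclusion}\label{sec:conclusion}

Both majorization precursors follow from the formula for the cumulative sums of a direct sum and from the description of the meet and the join by Lorenz curves. In the precursor of supermodularity, the meet enters only as a common lower bound, and the join only as a least concave majorant. The averaging procedure that makes the join awkward to compute can therefore be left out of the proof altogether.

\end{document}
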